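\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\bf SEQUENTIAL ALLOCATION OF SAMPLE SIZES FOR OPTIMAL SPARSE DETECTION IN A HETEROGENEOUS SETTING}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chan (2023) found the phase transition for detecting a sparse mixture when the local hypotheses have unequal sample sizes
that are independent of the responses.
We ask what the same sample sizes can achieve if the data may decide which hypothesis receives which.
We show that one design, which always continues with the hypotheses having the largest running sums,
is at least as powerful as any other sequential design.
This holds exactly, for every number of hypotheses, significance level, sparsity and positive effect size.
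We then determine the phase transition for an arbitrary list of sample sizes,
and attain it with a test statistic that uses neither the sparsity nor the effect size.
In Chan's setting, the sum of the rate functions of the responses and the sample sizes is replaced by their maximum.
The improvement is strict, and for sufficiently large effects the boundary is the one obtained by giving
every hypothesis the largest sample size on the list.
\end{abstract}

\section{Introduction}

The detection boundary for sparse normal mixtures was found by Ingster (1997),
and Donoho and Jin (2004) showed that it is attained by higher criticism (HC).
Extensions to wide classes of distributions are given in Cai and Wu (2014) and Kotekal (2021).
Motivated by the frequency tables of Donoho and Kipnis (2022),
Chan (2023) allowed the $n$ local hypotheses to have unequal sample sizes.
The optimal boundary, attained by a threshold version of HC, is then governed by a sum $aI(\nu)+J(a)$,
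where $I$ and $J$ are the rate functions of the responses and the sample sizes.
The sum appears because two independent rare events are needed:
a hypothesis must receive $a\log n$ observations, and they must have mean $\nu$.

When sample sizes are unequal because only some hypotheses can be followed up,
these two events need not be independent.
We therefore keep the list of sample sizes as it is, and let the experimenter decide,
as the data arrive, which hypothesis receives which size.
What is the best way to do this, and what can then be detected?

Theorem \ref{thm1} answers the first question without asymptotics.
Continuing with the hypotheses that have the largest running sums is a uniformly most powerful design.
Theorem \ref{thm2} answers the second, with no assumption on the list.
It identifies the critical proportion of signals, up to a factor $n^{o(1)}$, through a maximization over paths.
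Theorem \ref{thm3} solves this maximization in Chan's setting, where
$aI(\nu)+J(a)$ is replaced by $\max[aI(\nu),J(a)]$.
The gain can be much larger than that from thresholding.
In Example 3, thresholding raises the critical sparsity exponent from $0.798$ to $0.817$,
and reallocating the same sample sizes raises it to $0.997$.

The closest work on adaptive detection is Haupt, Castro and Nowak (2011) and Castro (2014).
They limit only the total sampling effort, and study the order of magnitude of the smallest detectable normal mean.
Under that constraint a fixed, sufficiently large mean is detectable for every sparsity exponent below one.
A list of sample sizes also limits how far the effort can be concentrated,
and this restores a phase transition of the Ingster type.
Related adaptive procedures for locating the signals are studied in Tajer and Poor (2013) and Malloy and Nowak (2014).

The design itself is a familiar one in ranking and selection, see for example Karnin, Koren and Somekh (2013).
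Gupta and Miescke (1984) proved optimality properties of it for selecting good populations,
among permutation invariant multistage procedures in strongly unimodal exponential families.
Theorem \ref{thm1} concerns the power of global tests, needs no unimodality,
and allows competitors that do not proceed in stages.
To our knowledge neither an exactly optimal design, nor a sharp boundary over all sequential designs
with prescribed sample sizes, has been obtained for sparse mixture detection.

\subsection{Layout}

Section 2 sets up the model and recalls the results for sample sizes independent of the responses.
Section 3 identifies the most powerful design.
Section 4 gives the phase transition for arbitrary lists, together with a test statistic that attains it.
Section 5 returns to sample sizes with a rate function.
The proofs are in Sections 6--8.

\subsection{Notations}

Probabilities and expectations under the global null and alternative carry the subscripts $0$ and $1$.
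The $m$-fold convolution of $F$ is $F^m$, the size of a set $A$ is $\#A$, and $x_+=\max(x,0)$.
The Kullback--Leibler divergence is ${\rm KL}(P,Q)=\int\log\frac{dP}{dQ}\,dP$.
Limits are taken as $n\rightarrow\infty$, with the response distribution and the effect size held fixed.

\section{Sample sizes independent of the responses}

Let $F_0$ be a non-degenerate distribution for which $\psi(t)=\log\int e^{tx}dF_0(x)$ is finite for all real $t$.
This covers normal, Poisson and Bernoulli responses.
Let
$$dF_t(x)=e^{tx-\psi(t)}dF_0(x),\qquad \mu(t)=\psi'(t),\qquad I(\nu)=\sup_t[t\nu-\psi(t)].$$
Fix $\theta>0$. Effects of unknown sign are discussed after Theorem \ref{thm2}.

Hypothesis $i$, $1\le i\le n$, has an unobserved label $\xi_i\in\{0,1\}$.
Given the labels, the responses $X_{ij}$, $j\geq1$, are independent with $X_{ij}\sim F_{\theta\xi_i}$.
For some $0<\epsilon_n<1$, we test
\begin{equation}\label{model}
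H_0:\ \xi_i=0\mbox{ for all }i\qquad\mbox{versus}\qquad H_1:\ \xi_i\sim_{\rm i.i.d.}{\rm Bernoulli}(\epsilon_n).
\end{equation}
A sequence of tests is asymptotically powerful if the sum of its two error probabilities tends to $0$,
and asymptotically powerless if the lower limit of this sum is at least $1$.
Write $Y_{ik}=X_{i1}+\cdots+X_{ik}$, with $Y_{i0}=0$.

In Chan (2023), $\epsilon_n=n^{-\beta}$ and hypothesis $i$ receives $K_{in}\geq1$ observations.
The $K_{in}$ are i.i.d., independent of the labels and responses,
and have a rate function $J$ in the following sense, for some $a_0>0$.

\smallskip\noindent
(A1) $J$ vanishes on $[0,a_0]$.

\smallskip\noindent
(A2) On $[a_0,\infty)$, $J'$ is continuous and increases strictly from $0$ to $\infty$.

\smallskip\noindent
(A3) $P(K_{1n}=k)=e^{o(k)}n^{-J(k/\log n)}$, uniformly over $k\geq a_0\log n$.

\smallskip\noindent
Let $g(\nu,a)=aI(\nu)+J(a)$.
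For $a_0I(\mu(\theta))\le1$, Theorem 2 of that paper gives the phase transition curve
\begin{equation}\label{bJ}
b_J(\theta)=\max_{(\nu,a):\,g(\nu,a)\le1}\big\{a[\theta\nu-\psi(\theta)]+\tfrac12[1-g(\nu,a)]\big\}.
\end{equation}
That is, threshold HC is asymptotically powerful for $\beta<b_J(\theta)$,
and all tests are asymptotically powerless for $\beta>b_J(\theta)$.
Ordinary HC has a lower curve $b_H(\theta)$.

When every hypothesis receives $[a+o(1)]\log n$ observations, we denote the curve by $b^{(a)}(\theta)$.
By Theorem 1 of the same paper, if $t>0$ satisfies $aI(\mu(t))=1$, then
\begin{equation}\label{homo}
b^{(a)}(\theta)=a[\theta\mu(t)-\psi(\theta)]\qquad\mbox{for }\tfrac t2\le\theta\le t.
\end{equation}

\section{The most powerful design}

Consider now a given list of positive integers $K_{1n},\ldots,K_{nn}$, and let
$$n_k=\#\{i:K_{in}\geq k\},\qquad K^*=\max_iK_{in}.$$
A {\it design} takes observations one at a time.
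At each step it uses the data so far, and possibly auxiliary randomization,
either to stop or to name a hypothesis $i$ and see the first unseen term of $X_{i1},X_{i2},\ldots$.
It is {\it feasible} if, for every $k$, at most $n_k$ hypotheses end with $k$ or more observations.
Equivalently, the final sample sizes are bounded by a rearrangement of the list.

The design of Section 2 is feasible.
So are designs within these limits that examine one hypothesis at length before looking at another,
that return to hypotheses set aside earlier, or that depend on $\theta$ and $\epsilon_n$.

The {\it leader design} starts with $A_1=\{1,\ldots,n\}$.
At stage $k$ it observes $X_{ik}$ for all $i\in A_k$.
It then takes $A_{k+1}$ to be the $n_{k+1}$ members of $A_k$ with the largest $Y_{ik}$, with ties broken by index.

\begin{thm}\label{thm1}
Consider {\rm(\ref{model})} with any $n$, any list of sample sizes, any $\theta>0$ and any $0<\epsilon_n<1$.
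For every $0<\alpha<1$, the level $\alpha$ likelihood ratio test under the leader design
is at least as powerful as every level $\alpha$ test under every feasible design.
\end{thm}

In the terminology of Blackwell (1953), the leader design is the most informative feasible experiment for $H_0$ against $H_1$.
The optimal test depends on $(F_0,\theta,\epsilon_n)$, but the optimal design does not.

\section{Phase transitions for arbitrary sample sizes}

Define
$$h(c)=\max\{\theta\nu-\psi(\theta):I(\nu)\le c\}\quad(c\geq0),\qquad
\ell_j=\log\tfrac{n}{n_{j+1}}\quad(0\le j<K^*).$$
For standard normal $F_0$, $h(c)=\theta\sqrt{2c}-\frac{\theta^2}2$.
We call $(u_0,\ldots,u_k)$ an {\it admissible path} if $0\le k<K^*$ and
$$0=u_0\le u_1\le\cdots\le u_k\le\log n,\qquad u_j\geq\ell_j\mbox{ for all }j\le k.$$
The quantity that determines the phase transition is
\begin{equation}\label{Bn}
B_n(\theta)=\max\Big\{\sum_{j=1}^kh(u_j-u_{j-1})+\tfrac12(\log n-u_k)\Big\},
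\end{equation}
with the maximum taken over admissible paths of all lengths.
The path with $k=0$ shows that $B_n(\theta)\geq\frac12\log n$.

To interpret (\ref{Bn}), think of $ne^{-u_j}$ hypotheses as being retained after stage $j$.
Retaining a fraction $e^{-c}$ per stage raises the log likelihood ratios of the survivors by about $h(c)$ per stage.
After $k$ stages there are $m=ne^{-u_k}$ survivors,
and under $H_1$ each is a signal with probability about $\epsilon_n\exp[\sum_jh(u_j-u_{j-1})]$.
One more observation from each will reveal the signals if this probability is much larger than $m^{-1/2}$.

\subsection{Optimality of the follow-up test statistic}

Under the leader design, p-values computed as though the sample sizes were fixed are not uniform under $H_0$,
so the null theory of HC does not apply to them.
The interpretation above suggests ranking the hypotheses by their past observations and testing with their next ones.

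For $0\le k<K^*$ and $1\le m\le n_{k+1}$, let $S_{km}$ be the sum of $X_{i,k+1}$
over the $m$ members of $A_{k+1}$ with the largest $Y_{ik}$.
Under $H_0$, $S_{km}\sim F_0^m$ exactly, so $p_{km}=F_0^m([S_{km},\infty))$ is a valid p-value.
Using harmonic weights in $m$, as in the rank-adjustment test of Chan (2023), we define the {\it follow-up test statistic}
$$T_n=\min_{k,m}\,(k+1)^2\,m\,p_{km}.$$
By a union bound,
\begin{equation}\label{null}
P_0(T_n\le x)\le2x(1+\log n)\qquad\mbox{for all }x>0.
\end{equation}

\begin{thm}\label{thm2}
Consider {\rm(\ref{model})} with an arbitrary sequence of lists.

\smallskip\noindent
{\rm(a)} If $\epsilon_ne^{B_n(\theta)}\log n\rightarrow0$,
then all tests under all feasible designs are asymptotically powerless.

\smallskip\noindent
{\rm(b)} If $\epsilon_ne^{B_n(\theta)}\geq n^{\delta}$ for some $\delta>0$ and all large $n$,
then under the leader design the test that rejects when $T_n\le n^{-1}$ is asymptotically powerful.
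\end{thm}

Thus if $\epsilon_n=n^{-\beta}$ and $B_n(\theta)/\log n$ converges, the limit is the critical value of $\beta$.

\medskip
{\sc Remarks}.
1. For given $k$ and $u_k$, a best path is the least concave majorant $u^*$
of the points $(j,\ell_j)$, $j<k$, and $(k,u_k)$.
Indeed, sorting the increments of an admissible path in decreasing order preserves its value
and gives a concave admissible path, which lies above $u^*$.
The increments therefore majorize those of $u^*$, and $h$ is concave.
Concave majorants enter in a similar way in the generalized random energy model, see Bovier and Kurkova (2004).

2. If the sign of $\theta$ is unknown we can split the effort, as in Remark 3.2 of Castro (2014).
Run the leader design with capacities $\lfloor n_k/2\rfloor$ on half of the hypotheses,
do the same with $-X_{ij}$ on the other half, and take the smaller of the two test statistics.
Theorem \ref{thm2}(b) continues to hold, see the end of Section 7.3, so the phase transition is unchanged.

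\medskip
{\sc Example} 1.
Let $F_0$ be standard normal and let $n_k=\lfloor ne^{-\lambda(k-1)}\rfloor$ for some $\lambda>0$,
so that there are $O(n)$ observations in all.
Halving at each stage corresponds to $\lambda=\log2$.
By Lemma \ref{convex} in Section 8, applied with $J(a)=\lambda a$,
$$\frac{B_n(\theta)}{\log n}\rightarrow\max\Big\{\tfrac12,\ \sup_{c\geq\lambda}\tfrac{h(c)}c\Big\}
=\max\Big\{\tfrac12,\ 1-\big(1-\tfrac{\theta}{\sqrt{2\lambda}}\big)_+^2\Big\}.$$

\medskip
{\sc Example} 2.
Consider a two-stage study with standard normal $F_0$.
Every hypothesis receives $\lceil a\log n\rceil$ observations,
and $\lfloor n^{1-\gamma}\rfloor$ of them receive $\lceil a'\log n\rceil$ more.
Let $r=\frac{a\theta^2}2$ and $r'=\frac{a'\theta^2}2$, and suppose that $4r\le\gamma\le1-4r'$.

In units of $\log n$, a path that rises linearly by $u$ during the first stage adds
$r-\frac12(\sqrt u-2\sqrt r)^2$ to the initial value $\frac12$.
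It can take $u=4r$ and end just before the first stage does.
To continue it needs $u\geq\gamma$, and it then adds at most $r'$, with equality for a further rise of $4r'$.
Hence
$$\frac{B_n(\theta)}{\log n}\rightarrow\tfrac12+r+\big[r'-\tfrac12(\sqrt\gamma-2\sqrt r)^2\big]_+.$$
A second stage with $r'\le\frac12(\sqrt\gamma-2\sqrt r)^2$ does not move the boundary, however it is allocated.

\section{Phase transitions for sample sizes with a rate function}

Suppose that the list is generated as in Section 2 and is shown to the experimenter before sampling begins.
Let $a_1$ solve $J(a_1)=1$, so that the largest sample size is about $a_1\log n$.
Define
\begin{eqnarray}\nonumber
g_S(\nu,a)&=&\max[aI(\nu),J(a)],\\ \label{bS}
b_S(\theta)&=&\max_{(\nu,a):\,g_S(\nu,a)\le1}\big\{a[\theta\nu-\psi(\theta)]+\tfrac12[1-g_S(\nu,a)]\big\}.
\end{eqnarray}

\begin{thm}\label{thm3}
Assume {\rm(A1)--(A3)} and let $\epsilon_n=n^{-\beta}$ for some $0<\beta<1$.

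\smallskip\noindent
{\rm(a)} If $\beta>b_S(\theta)$, then all tests under all feasible designs are asymptotically powerless.
If $\beta<b_S(\theta)$, then the follow-up test under the leader design is asymptotically powerful.

\smallskip\noindent
{\rm(b)} If $a_0I(\mu(\theta))<1$, then $b_S(\theta)>b_J(\theta)$.

\smallskip\noindent
{\rm(c)} $b_S(\theta)=1$ if and only if $a_1I(\mu(\theta))\geq1$.
If $a_1I(\mu(t))=1$ and $\frac t2\le\theta\le t$, then $b_S(\theta)=b^{(a_1)}(\theta)$.
\end{thm}

By (c), for $\theta\geq\frac t2$ the boundary is the same as if all $n$ hypotheses had the largest sample size,
although only $n^{o(1)}$ of them can receive it.

\medskip
{\sc Example} 3.
Let $F_0$ be standard normal and $K_{1n}\sim\max(1,{\rm Poisson}(\frac12\log n))$.
Then $a_0=\frac12$, $J(a)=a\log(2a)-a+\frac12$ for $a\geq\frac12$, and $a_1\approx1.796$.
At $\theta=1$, the formulas of Chan (2023) and Theorem \ref{thm3}(c) give
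\begin{eqnarray*}
b_H(1)&=&\max_a\big[\sqrt{2a}-\tfrac a2-J(a)\big]\approx0.798,\\
b_J(1)&=&\max_{a\le a_1}\big[\sqrt{2a(1-J(a))}-\tfrac a2\big]\approx0.817,\\
b_S(1)&=&\sqrt{2a_1}-\tfrac{a_1}2\approx0.997.
\end{eqnarray*}
Detection for all $\beta<1$ requires $\theta\geq2$ when the sample sizes are independent of the responses.
Under the leader design it requires only $\theta\geq\sqrt{2/a_1}\approx1.055$.

\section{Proof of Theorem \ref{thm1}}

For the induction we need a more general problem.
Under $H_1$, let the labels be independent with $P_1(\xi_i=1)=w_i\in(0,1)$.
Let the capacities be $n\geq n_1\geq\cdots\geq n_K\geq1$, with $n_{K+1}=0$.
At stage $k$ the leader design now samples the $n_k$ hypotheses with the largest posterior probabilities of $\xi_i=1$,
among those not yet discarded, with any rule for ties.
For equal $w_i$ this is the design of Section 3, because $\theta>0$.
Let $\Lambda$ be the likelihood ratio of the data it produces.

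\begin{lem}\label{induct}
For every feasible design $\mathcal D$, every test $\varphi$ based on $\mathcal D$ and every $\lambda\geq0$,
$$E_1\varphi-\lambda E_0\varphi\le E_0(\Lambda-\lambda)_+.$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\varphi^*$ be the likelihood ratio test of size exactly $\alpha$ under the leader design,
and let $\lambda$ be its critical value.
Then $E_0(\Lambda-\lambda)_+=E_1\varphi^*-\lambda\alpha$.
By Lemma \ref{induct}, $E_0\varphi\le\alpha$ implies $E_1\varphi\le E_1\varphi^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{induct}]
We use induction on $K$.
If $K=0$ there are no data, $\Lambda=1$, and the claim is clear.
Let $K\geq1$.
Relabel so that $w_1\geq\cdots\geq w_n$ and the leader design begins with hypotheses $1,\ldots,n_1$.
We first show that $\mathcal D$ can be imitated using only these hypotheses.

\smallskip
{\it Step 1: matching.}
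When $\mathcal D$ requests hypothesis $i$ for the first time,
let $\sigma(i)$ be the largest index in $\{1,\ldots,\min(i,n_1)\}$ that has not been assigned before.
Such an index always exists, by the parking argument of Konheim and Weiss (1966), which we repeat.

Suppose that the rule fails for the first time at $i$.
By feasibility fewer than $n_1$ hypotheses were requested earlier,
so there is a smallest unassigned index $l+1\le n_1$.
Failure means that $\min(i,n_1)\le l$, and hence $i\le l$.
Each of the $l$ hypotheses $i'$ with $\sigma(i')\le l$ also satisfies $i'\le l$,
since otherwise the larger index $l+1$ would have been available to it.
Together with $i$ these are $l+1$ distinct elements of $\{1,\ldots,l\}$, a contradiction.

\smallskip
{\it Step 2: thinning.}
Since $\sigma(i)\le i$, we have $w_i\le w_{\sigma(i)}$.
When $i$ is first requested, toss a coin with probability $w_i/w_{\sigma(i)}$ of heads.
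On heads, answer all requests for $i$ with successive observations from hypothesis $\sigma(i)$.
On tails, answer them with simulated i.i.d.\ draws from $F_0$.

At the time of the toss, hypothesis $\sigma(i)$ has not been used.
Condition on the randomization of $\mathcal D$ and on the entire answer sequences of the hypotheses requested earlier.
Under $H_0$ the answer sequence for $i$ is then i.i.d.\ $F_0$.
Under $H_1$ it is i.i.d.\ $F_\theta$ with probability $w_i$, and i.i.d.\ $F_0$ otherwise.
These are the conditional laws that $\mathcal D$ faces on real data, so $E_0\varphi$ and $E_1\varphi$ are unchanged.
The imitating design is feasible because $\sigma$ is one-to-one.
We may therefore assume that $\mathcal D$ samples only hypotheses $1,\ldots,n_1$.

\smallskip
{\it Step 3: conditioning.}
Let $x=(X_{11},\ldots,X_{n_11})$, whether or not $\mathcal D$ sees all of it, and let $\Lambda_1$ be its likelihood ratio.
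Given $x$, the labels are independent under $H_1$, with their posterior probabilities.
With $x$ held fixed, $\mathcal D$ is a feasible design for the observations $X_{ij}$, $i\le n_1$, $j\geq2$,
with capacities $n_2,\ldots,n_K$.
Let $\Lambda_2$ be the likelihood ratio of the leader design in this smaller problem, so that $\Lambda=\Lambda_1\Lambda_2$.
By the induction hypothesis,
\begin{eqnarray*}
E_1\varphi-\lambda E_0\varphi&=&E_0\big\{\Lambda_1\big[E_1(\varphi|x)-\tfrac{\lambda}{\Lambda_1}E_0(\varphi|x)\big]\big\}\\
&\le&E_0\big\{\Lambda_1E_0\big[(\Lambda_2-\tfrac{\lambda}{\Lambda_1})_+\big|x\big]\big\}=E_0(\Lambda-\lambda)_+,
\end{eqnarray*}
which completes the induction.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

Write $B_n=B_n(\theta)$, $c_\theta=I(\mu(\theta))$ and $d=\psi(\theta)-2\psi(\frac\theta2)$.
Both $c_\theta$ and $d$ are positive, because $\psi$ is strictly convex and $\psi(0)=0$.
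We begin with some properties of $h$.

Since $I$ is convex with compact level sets, $h$ is finite, concave and non-decreasing.
From $t\nu-\psi(t)\le I(\nu)$,
\begin{equation}\label{ht}
h(c)\le\tfrac\theta tc+\tfrac\theta t\psi(t)-\psi(\theta)\qquad\mbox{for all }t>0.
\end{equation}
Small $t$ shows that $h$ is continuous at $0$, and hence on $[0,\infty)$.
Large $t$ shows that $h(c)/c\rightarrow0$ as $c\rightarrow\infty$.
The choices $t=\theta$ and $t=\frac\theta2$ give
\begin{equation}\label{hc}
h(c)\le c,\qquad h(c)\le2c-d.
\end{equation}
Equality in $\theta\nu-\psi(\theta)\le I(\nu)$ holds only at $\nu=\mu(\theta)$, so $h(c)=c$ if and only if $c=c_\theta$.
By concavity, $h(c)-c$ is non-increasing on $[c_\theta,\infty)$.

By Lemma \ref{induct} with $\lambda=1$, no feasible design has a smaller sum of error probabilities than the leader design.
We therefore consider only the leader design.
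Let $\mathcal F_k$ be generated by its first $k$ stages, and let
$$L_{ik}=e^{\theta Y_{ik}-k\psi(\theta)},\qquad \pi_{ik}=\frac{\epsilon_nL_{ik}}{1-\epsilon_n+\epsilon_nL_{ik}}.$$
The likelihood of the labels factorizes over the hypotheses.
Hence under $P_1$, given $\mathcal F_k$, the observations $X_{i,k+1}$, $i\in A_{k+1}$, are independent with
\begin{equation}\label{next}
X_{i,k+1}\sim(1-\pi_{ik})F_0+\pi_{ik}F_\theta.
\end{equation}

\subsection{Asymptotically powerless}

The next lemma limits the number of surviving hypotheses that can have a large likelihood ratio.
Its proof is in Section 7.3.

\begin{lem}\label{few}
For $0\le k<K^*$ and $x>0$, let $N=E_0\#\{i\in A_{k+1}:L_{ik}\geq x\}$. Then
$$x\min(N,\sqrt N)\le e^{B_n+c_\theta}.$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
There is a constant $C$, depending only on $F_0$ and $\theta$, such that
\begin{equation}\label{klone}
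{\rm KL}(F_0,(1-\pi)F_0+\pi F_\theta)\le C\pi^2\qquad\mbox{for }0\le\pi\le1.
\end{equation}
For $\pi\le\frac12$, the inequality $-\log(1+y)\le-y+y^2$, valid for $y\geq-\frac12$,
gives the bound $\pi^2{\rm Var}_0L_{11}$.
For $\pi>\frac12$, convexity gives the bound $\pi{\rm KL}(F_0,F_\theta)\le2\pi^2{\rm KL}(F_0,F_\theta)$.

For large $n$ we have $\epsilon_n\le\frac12$, so $\pi_{ik}\le2\min(1,\epsilon_nL_{ik})$.
By the chain rule, (\ref{next}) and (\ref{klone}), the laws of the observed data satisfy
\begin{equation}\label{chain}
{\rm KL}(P_0,P_1)\le4C\sum_{k<K^*}V_k,\qquad V_k=E_0\sum_{i\in A_{k+1}}\min(1,\epsilon_nL_{ik})^2.
\end{equation}

Let $z=\epsilon_ne^{B_n+c_\theta}$, so that $z\log n\rightarrow0$.
By Lemma \ref{few},
$$E_0\#\{i\in A_{k+1}:\epsilon_nL_{ik}\geq s\}\le\tfrac zs+\min\big(n,\tfrac{z^2}{s^2}\big).$$
Multiplying by $2s$ and integrating over $0<s<1$, we obtain for large $n$ and all $k$,
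$$V_k\le2z+z^2+z^2\log\tfrac n{z^2}\le3z.$$
We use this for $k\le\frac4d\log n$.
For larger $k$ we use $\min(1,y)^2\le y^{1/2}$, which gives $V_k\le nE_0L_{1k}^{1/2}=ne^{-kd/2}$.
By (\ref{chain}),
$${\rm KL}(P_0,P_1)=O(z\log n+n^{-1})\rightarrow0,$$
and (a) follows from Pinsker's inequality.
\end{proof}

\subsection{Asymptotically powerful}

Lemma \ref{many}, also proved in Section 7.3, is a converse to Lemma \ref{few}.

\begin{lem}\label{many}
For each $\delta>0$ there exist $\eta>0$ and non-random $(k,m,x)$, depending on $n$, such that for large $n$,
$$0\le k<K^*,\quad k=O(\log n),\quad n^\eta\le m\le n_{k+1},\quad x\sqrt m\geq e^{B_n}n^{-\delta/2},$$
and $P_1(\#\{i\in A_{k+1}:L_{ik}\geq x\}\geq m)\rightarrow1$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
By (\ref{null}), $P_0(T_n\le n^{-1})\rightarrow0$.
Take $(k,m,x)$ from Lemma \ref{many} and let $\pi=\frac12\min(1,\epsilon_nx)$. Then
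\begin{equation}\label{snr}
m\pi^2\geq\tfrac14\min(n^\eta,n^\delta).
\end{equation}
The event in Lemma \ref{many} belongs to $\mathcal F_k$.
On it, the $m$ hypotheses that enter $S_{km}$ all have $\pi_{ik}\geq\pi$.
Let $\Delta=\mu(\theta)-\mu(0)>0$.
By (\ref{next}), $S_{km}$ then has conditional mean at least $m[\mu(0)+\pi\Delta]$ and conditional variance $O(m)$.
By Chebyshev's inequality and (\ref{snr}),
\begin{equation}\label{Slarge}
P_1\big(S_{km}\geq m[\mu(0)+\tfrac{\pi\Delta}2]\big)\rightarrow1.
\end{equation}

Let $v=\max_{0\le t\le\theta}\psi''(t)$.
For $0\le s\le\Delta$, the choice $t=s/v\le\theta$ shows that $I(\mu(0)+s)\geq\frac{s^2}{2v}$.
By Chernoff's bound, on the event in (\ref{Slarge}),
$$T_n\le(k+1)^2\,n\exp\big(-\tfrac{m\pi^2\Delta^2}{8v}\big).$$
By (\ref{snr}) this is less than $n^{-1}$ for large $n$.
\end{proof}

\subsection{Proofs of Lemmas \ref{few} and \ref{many}}

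To prove Lemma \ref{few} we condition on the event whose probability is to be bounded, as in Csisz\'ar (1984).
The relative entropies at successive stages then supply a path for (\ref{Bn}).

\begin{proof}[Proof of Lemma \ref{few}]
We may assume $N>0$.
If $k=0$ then $x\le1$ and $N=n$, and the claim follows from $B_n\geq\frac12\log n$.

Let $k\geq1$.
Let $P$ be the joint law of the full array $(X_{ij})$ under $H_0$
and of an independent index $\iota$, uniform on $\{1,\ldots,n\}$.
Let $\mathcal G_0$ be trivial, and for $j\geq1$ let $\mathcal G_j$ be generated by $\iota$ and $\{X_{il}:i\le n,\ l\le j\}$.
The event $\{\iota\in A_{k+1},\,L_{\iota k}\geq x\}$ belongs to $\mathcal G_k$ and has probability $N/n$.
Let $Q$ be $P$ conditioned on it.
Let $Z_j$ be the density of $Q$ with respect to $P$ on $\mathcal G_j$, and put
$$u_j=E_Q\log Z_j,\qquad c_j=u_j-u_{j-1}.$$
Then $u_0=0$ and $u_k=\log\frac nN$.
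The event $\{\iota\in A_{j+1}\}$ belongs to $\mathcal G_j$, and has $Q$-probability $1$ and $P$-probability $n_{j+1}/n$.
By Jensen's inequality,
$$u_j\geq-\log E_QZ_j^{-1}=-\log P(Z_j>0)\geq\ell_j.$$
Under $P$, $X_{\iota j}$ has law $F_0$ and is independent of $\mathcal G_{j-1}$.
By Jensen's inequality again, for every real $t$,
$$tE_QX_{\iota j}-\psi(t)-c_j=E_Q\log\frac{Z_{j-1}e^{tX_{\iota j}-\psi(t)}}{Z_j}
\le\log E_P\big[Z_{j-1}e^{tX_{\iota j}-\psi(t)}\big]=0.$$
Hence $0\le I(E_QX_{\iota j})\le c_j$, and so
\begin{equation}\label{logx}
\log x\le E_Q\log L_{\iota k}\le\sum_{j=1}^kh(c_j).
\end{equation}

If $N\geq1$ then $(u_0,\ldots,u_k)$ is admissible, and (\ref{logx}) gives $\log x+\frac12\log N\le B_n$.

If $N<1$, let $r$ be the first index with $u_r>\log n$, and let $c'=\log n-u_{r-1}\in[0,c_r)$.
Since $\log N=c'-\sum_{j\geq r}c_j$, (\ref{hc}) and (\ref{logx}) give
$$\log x+\log N\le\sum_{j<r}h(c_j)+[h(c_r)-c_r]+c'.$$
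If $c'\geq c_\theta$, then $h(c_r)-c_r\le h(c')-c'$.
The right-hand side is then at most the value of the admissible path $(u_0,\ldots,u_{r-1},\log n)$, and hence at most $B_n$.
If $c'<c_\theta$, it is at most $\sum_{j<r}h(c_j)+c_\theta\le B_n+c_\theta$.
\end{proof}

To prove Lemma \ref{many} we build an auxiliary design that makes its selections one block of stages ahead of a maximizing path.
We compare it with the leader design by a coupling of ranks,
of the kind used for particle systems with selection in B\'erard and Gou\'er\'e (2010).

\begin{proof}[Proof of Lemma \ref{many}]
{\it Step 1: blocks.}
Let $(u_0,\ldots,u_\kappa)$ attain $B_n$.
By (\ref{hc}), $\frac12\log n\le B_n\le\frac12\log n+\frac32u_\kappa-\kappa d$,
so $\kappa\le M\log n$ with $M=\frac3{2d}$.
Choose $t>0$ and then $0<\omega<1$ such that
$$\tfrac\theta t\le\tfrac\delta{20},\qquad
2\omega\big|\tfrac\theta t\psi(t)-\psi(\theta)\big|\le\tfrac\delta{20},\qquad(M+2)\omega\le\tfrac\delta{10}.$$
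Let $\tau=\lceil\omega\log n\rceil$.
By (\ref{ht}), for large $n$, any $\tau$ or fewer of the terms $h(u_j-u_{j-1})$ sum to at most $\frac\delta{10}\log n$.

Let $q\geq0$ be the largest integer with $q\tau\le\kappa$ and $u_{q\tau}\le(1-\omega)\log n$, so that $q\le M/\omega$.
The increments after step $(q+1)\tau$, if there are any, total at most $\omega\log n$.
By (\ref{hc}) they contribute at most $\omega\log n$ to $B_n$.
We bound the contributions of the first and the $(q+1)$th blocks of $\tau$ steps by $\frac\delta{10}\log n$ each,
and apply concavity of $h$ to the blocks in between.
With $\gamma_l=(u_{(l+1)\tau}-u_{l\tau})/\tau\in[0,\omega^{-1}]$, this gives
\begin{equation}\label{blocks}
B_n\le\sum_{l=1}^{q-1}\tau h(\gamma_l)+\tfrac12(\log n-u_{q\tau})+(\tfrac\delta5+\omega)\log n.
\end{equation}
Set $\eta=\frac\omega3$.
If $q\le1$, then $(k,m,x)=(0,n,1)$ has the required properties by (\ref{blocks}).
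Assume from now on that $q\geq2$.

\smallskip
{\it Step 2: the auxiliary design.}
Let $\rho=\frac{\omega^2}{2M}$, so that $q\rho\le\frac\omega2$, and let
$$m_l=\lfloor n^{1-l\rho}e^{-u_{l\tau}}\rfloor,\qquad1\le l\le q.$$
These numbers are non-increasing in $l$. Since $u_{l\tau}\geq\ell_{l\tau}$,
\begin{equation}\label{ml}
\lfloor n^{\omega/2}\rfloor\le m_l\le n^{-\rho}n_{l\tau+1}.
\end{equation}
Define
$$k=(q-1)\tau,\qquad m=m_q,\qquad\log x=\sum_{l=1}^{q-1}\tau[h(\gamma_l)-\omega].$$
By (\ref{blocks}), for large $n$,
$$\log(x\sqrt m)\geq B_n-(\tfrac\delta5+\omega+M\omega+\tfrac\omega4)\log n-1\geq B_n-\tfrac\delta2\log n.$$
The required bounds on $k$ and $m$ follow from $k<\kappa$ and (\ref{ml}).

The auxiliary design starts with $m_1$ hypotheses.
For $1\le l\le q-1$ it samples its current $m_l$ hypotheses at stages $(l-1)\tau+1,\ldots,l\tau$,
and then retains the $m_{l+1}$ with the largest sums over these $\tau$ stages.
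Let $A_j'$ be the set it holds at the start of stage $j$.
By (\ref{ml}), $\#A_j'\le n_j$ for $j\le k+1$.

As $\tau\rightarrow\infty$, uniformly over $0\le c\le\omega^{-1}$,
\begin{equation}\label{cramer}
P_0(\log L_{1\tau}\geq\tau[h(c)-\omega])\geq e^{-\tau[c+o(1)]}.
\end{equation}
For fixed $c$ this holds even with $h(c)-\frac\omega2$ in place of $h(c)-\omega$.
It is Cram\'er's lower bound for an open half-line that contains a point $\nu$ with $I(\nu)\le c$.
Uniformity follows by taking a finite grid such that every $c$ has a grid point $c'\le c$ with $h(c')\geq h(c)-\frac\omega2$.

Run the auxiliary design under $P_0$.
The number of its hypotheses whose log likelihood ratio changes by at least $\tau[h(\gamma_l)-\omega]$ in block $l$ is binomial.
By (\ref{cramer}) its mean is at least
$$m_le^{-\tau\gamma_l}n^{-o(1)}\geq n^{\rho-o(1)}m_{l+1}.$$
By Chebyshev's inequality it is at least $m_{l+1}$ with probability tending to $1$.
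The number of blocks is bounded.
Hence with probability tending to $1$, all $m$ members of $A'_{k+1}$ have likelihood ratio at least $x$ after stage $k$.

\smallskip
{\it Step 3: coupling.}
We couple the leader design under $P_1$ with the auxiliary design under $P_0$, whose running sums we denote by $Y'_{ij}$.
The coupling has the following property for $0\le j\le k$:
for each $r\le\#A'_{j+1}$, the $r$th largest $Y_{ij}$ over $A_{j+1}$ is at least the $r$th largest $Y'_{ij}$ over $A'_{j+1}$.

This is trivial for $j=0$.
Suppose that it holds for some $j<k$, and pair the hypotheses of equal rank in the two designs.
The laws in (\ref{next}) are stochastically larger than $F_0$, because $dF_\theta/dF_0$ is increasing.
Generate the next observations by quantile transformation, using one independent uniform variable for each pair
and for each unpaired hypothesis.
Both designs then have their correct conditional laws, and within each pair the inequality between the sums is preserved.
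Thus the $r$th largest new sum over $A_{j+1}$ is at least the $r$th largest over $A'_{j+1}$,
and hence at least the $r$th largest over its subset $A'_{j+2}$.
The leader design retains its $n_{j+2}\geq\#A'_{j+2}$ largest sums, so the property holds for $j+1$.

The lemma follows from the case $j=k$ and Step 2.
\end{proof}

By (\ref{ml}), for large $n$ the auxiliary design also fits within the capacities $\lfloor n_j/2\rfloor$.
When $q\le1$ we can take $m=\lfloor n/2\rfloor$ instead of $m=n$.
This proves Remark 2 of Section 4.1.

\section{Proof of Theorem \ref{thm3}}

For $a>0$ and $0\le u\le1$, let
$$G(a,u)=ah(\tfrac ua)+\tfrac12(1-u),\qquad G(0,u)=\tfrac12(1-u).$$
The function $G$ is concave. It is continuous, since $h$ is continuous and $h(c)/c\rightarrow0$.
Moreover
\begin{equation}\label{bG}
b_S(\theta)=\max\{G(a,u):a\geq0,\ J(a)\le u\le1\}.
\end{equation}
Indeed, the objective in (\ref{bS}) is at most $G(a,g_S(\nu,a))$.
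Conversely, if $J(a)\le u$ and $\nu$ attains $h(\frac ua)$, then $g_S(\nu,a)\le u$ and the objective is at least $G(a,u)$.

\begin{lem}\label{convex}
Let $J\geq0$ be continuous and convex on $[0,\infty)$, with $J(0)=0$ and $J(a_1)=1$. If
\begin{equation}\label{profile}
\frac{K^*}{\log n}\rightarrow a_1\qquad\mbox{and}\qquad
\max_{0\le j<K^*}\Big|\frac{\ell_j}{\log n}-J\Big(\frac j{\log n}\Big)\Big|\rightarrow0,
\end{equation}
then $B_n/\log n$ converges to the maximum in {\rm(\ref{bG})}.
\end{lem}

\begin{proof}
By concavity of $h$, the value of an admissible path is at most $G(\frac k{\log n},\frac{u_k}{\log n})\log n$.
By (\ref{profile}), $J(\frac k{\log n})\le\frac{u_k}{\log n}+o(1)$.
The upper bound follows from compactness and the continuity of $G$ and $J$.

For the lower bound let $(a,u)$ attain the maximum.
We may assume $a>0$, since $B_n\geq\frac12\log n$, and we have $a\le a_1$.
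Fix $0<s<1$, let $k=\lfloor sa\log n\rfloor$, and put
$$u_0=0,\qquad u_j=\tfrac{ju}a+(1-s)\log n\quad\mbox{for }1\le j\le k.$$
By convexity $J(y)\le\frac{yu}a$ for $0\le y\le a$, so by (\ref{profile}) this path is admissible for large $n$.
Since $h$ is non-decreasing, its value is at least $kh(\frac ua)+\frac s2(1-u)\log n$.
Hence $\liminf B_n/\log n\geq sG(a,u)$, and we let $s\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
We first show that for every $a\geq0$,
\begin{equation}\label{tail}
P(K_{1n}>a\log n)=n^{-J(a)+o(1)}.
\end{equation}
Let $a>a_0$. The lower bound follows from a single term in (A3).
For the upper bound, (A3) and convexity give, for some $\zeta_n\rightarrow0$ and all $k>a\log n$,
$$P(K_{1n}=k)\le n^{-J(a)+a\zeta_n}e^{-[J'(a)-\zeta_n](k-a\log n)}.$$
We sum over $k$, using $J'(a)>0$.
The case $a\le a_0$ follows by monotonicity, since $J$ is continuous and $J(a_0)=0$.

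Each $n_k$ is binomial.
By (\ref{tail}) and Chebyshev's inequality, for $a<a_1$ we have $K^*>a\log n$ with probability tending to $1$,
and $\ell_{\lfloor a\log n\rfloor}/\log n\rightarrow J(a)$ in probability.
By Markov's inequality, $P(K^*>a\log n)\rightarrow0$ for $a>a_1$.
Since $\ell_j$ is non-decreasing and at most $\log n$, and $J$ is continuous, (\ref{profile}) holds in probability.
By Lemma \ref{convex}, $B_n/\log n\rightarrow b_S(\theta)$ in probability.

Every subsequence has a further subsequence along which this convergence is almost sure.
Along it we apply Theorem \ref{thm2} conditionally on the lists, and (a) follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
Let $(\nu,a)$ attain (\ref{bJ}).
The choice $(\mu(\theta),a_0)$ shows that $b_J(\theta)\geq\frac12(1+a_0c_\theta)>\frac12$.
Hence $aI(\nu)\geq a[\theta\nu-\psi(\theta)]>0$.

If $J(a)>0$, then $g_S(\nu,a)<g(\nu,a)$ and the claim follows.

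If $J(a)=0$ and $aI(\nu)<1$, then $g_S(\nu,sa)=saI(\nu)\le1$ for $s>1$ close to $1$.
The objective in (\ref{bS}) at $(\nu,sa)$ is $\frac12+s[b_J(\theta)-\frac12]>b_J(\theta)$.

If $J(a)=0$ and $aI(\nu)=1$, then $b_J(\theta)\le G(a,1)$ and $a\le a_0<\min(a_1,c_\theta^{-1})$.
By (\ref{hc}) and its case of equality, the concave function $G(\cdot,1)$ has its unique maximum at $c_\theta^{-1}$,
so it is strictly increasing up to that point.
A small increase in $a$ gives $b_S(\theta)>G(a,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(c)]
By (\ref{hc}), $G(a,u)\le\frac12(1+u)$, with equality if and only if $u=ac_\theta$.
Thus the maximum in (\ref{bG}) equals $1$ if and only if $c_\theta^{-1}\le a_1$.

Now let $a_1I(\mu(t))=1$ and $\frac t2\le\theta\le t$. By (\ref{ht}),
$$G(a,u)\le\tfrac12+(\tfrac\theta t-\tfrac12)u+a[\tfrac\theta t\psi(t)-\psi(\theta)].$$
The coefficients of $u$ and $a$ are non-negative, the latter by convexity of $\psi$.
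The bound is therefore largest at $(a,u)=(a_1,1)$, where it equals $a_1[\theta\mu(t)-\psi(\theta)]$.
This value is attained in (\ref{bS}) at $(\mu(t),a_1)$, and by (\ref{homo}) it is $b^{(a_1)}(\theta)$.
\end{proof}

\end{document}
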